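# Walls Caused by Degeneration of a Three-Layer Perceptron: Gradient Flow Can Robustly Stall at a Noncritical Function

Claude

*Autonomous unpublished manuscript*

**The degeneration of two hidden units can produce a Milnor-like attractor, from which a path of constant loss leads out. We show that the degeneration of many units can produce a stronger obstacle, which we call a wall. It is a hypersurface in a smooth, full-dimensional manifold of input-output functions. Both sides consist of perceptrons, but the output weights diverge on the hypersurface. For an open set of targets, including teachers of the student's architecture, gradient flow from an open set of initial points converges to a function on the wall at which the gradient along the manifold is nonzero. We prove this for the squared loss, a class of activations containing tanh and the logistic function, and input densities with finite moments. With 62 inputs and at least 128 hidden units, the loss approaches its limit like $t^{-1/7}$. For a sequence of input dimensions and widths $d$, the rate is $t^{-\gamma}$ with $\gamma\le\exp(-cd^{1/12})$. The results hold for any number of outputs and persist for large finite samples. They are local, and we do not estimate the size of the open sets.**

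## 1 Introduction

We consider the ($n$-$d$-$m$)-perceptron

$$f(x;\theta)=\sum_{i=1}^d v_i\,\varphi(w_i\cdot x),\qquad \theta=(w_1,\dots,w_d,v_1,\dots,v_d). \tag{1.1}$$

Here $x=(1,x_1,\dots,x_n)$, so that $w_i\in\mathbb R^{n+1}$ includes a bias, and $v_i\in\mathbb R^m$. The following is assumed throughout.

**Assumption A.** The activation $\varphi$ is smooth on $\mathbb R$, each of its derivatives of positive order is bounded, and it extends to a meromorphic function on $\mathbb C$ with infinitely many poles. The input distribution $\rho$ has a density on $\mathbb R^n$ and finite moments of all orders.

Examples are tanh, the logistic function, and SiLU, with gaussian inputs. We regard $f(\theta)=f(\cdot\,;\theta)$ as a point of $\mathcal H=L^2(\rho;\mathbb R^m)$. For a target $T\in\mathcal H$, learning is the gradient flow

$$\dot\theta=-\nabla L(\theta),\qquad L(\theta)=\tfrac12\|f(\theta)-T\|^2. \tag{1.2}$$

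Solutions exist for all $t\ge0$, because the Cauchy-Schwarz inequality gives

$$|\theta(t')-\theta(t)|^2\le (t'-t)\,\big(L(\theta(t))-L(\theta(t'))\big),\qquad t<t'. \tag{1.3}$$

Fukumizu and Amari (2000) traced plateaus of learning to the overlap of hidden units. Wei, Zhang, Cousseau, Ozeki, and Amari (2008) studied the dynamics near the resulting Milnor-like attractor. Tsutsui (2020) justified their reduction near the ends of its attractive part by center manifold theory. He also reported that examples were hard to find, and, completing an argument of Amari, Ozeki, Karakida, Yoshida, and Okada (2018), proved that under a mild condition there is no attractive part when $m\ge2$. This leaves open how severe the stagnation caused by degeneration can be, if it must survive perturbations of the target and the presence of biases and several outputs.

At finite parameters, gradient descent almost surely avoids strict saddles (Lee, Simchowitz, Jordan, & Recht, 2016), and gradient flow avoids certain degenerate ones (Achour, Hryniewicz, & Westdickenberg, 2025). Ding, Li, and Sun (2026) classify critical points obtained by splitting a unit. Parameters can also diverge, since the set of perceptrons is not closed (Petersen, Raslan, & Voigtlaender, 2021).

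The work closest to ours is that of Martinelli, van Meegen, Şimşek, Gerstner, and Brea (2025). They found channels in which two units merge while their output weights diverge, leading to local minima at infinity. Their scaling corresponds to an excess loss of order $t^{-1/2}$. They also observed channels with more units and left their characterization open. In other models, Paatero (2000) constructed tensor-fitting problems in which a degenerate region lies between the initial point and the solution, and Levin, Kileel, and Boumal (2023) exhibited convergence to nonstationary singular points of a matrix variety.

In this article we prove that the degeneration of many units can differ from a two-unit channel in two respects. First, the limit of learning need not be a local minimum among functions. It can be an interior, noncritical point of a smooth manifold of functions, almost all of which are perceptrons of the given size. Second, the exponent of convergence is not bounded below by any inverse polynomial in the size of the network. Both phenomena occur, for suitable architectures, on open sets of targets and initial points.

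Section 2 recalls the two-unit degenerations and defines a wall. Section 3 states the main results, analyzes learning near a wall, and reduces the existence of walls to an algebraic problem. Section 4 solves that problem. Section 5 treats the natural gradient and finite data, and section 6 concludes.

## 2 Singular Regions, Channels, and Walls

Let $(w^*,v^*)$ be a nondegenerate local minimizer for a single unit, with $m=1$ and $v^*\neq0$. The parameters $(w^*,w^*,\lambda v^*,(1-\lambda)v^*)$, $\lambda\in\mathbb R$, form a line of critical points for two units. Under a definiteness condition, this line contains both local minima and saddles (Fukumizu & Amari, 2000). This is the Milnor-like attractor. The whole line represents one function, and one can pass from its attractive part to its repulsive part at constant loss.

In a two-unit channel, $w_{1,2}=w\pm\varepsilon u$ and $v_{1,2}=c/2\pm b/(2\varepsilon)$. The function has a limit as $\varepsilon\to0$. Replacing $\varepsilon$ by $-\varepsilon$ only exchanges the units, so the function is even in $\varepsilon$. The family therefore ends at $\varepsilon=0$, and learning that stops there has reached its boundary.

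We look instead for a degeneration through which the family of functions continues.

**Definition 1.** Let $B\subset\mathbb R^{d(n+1+m)}$ be a closed ball centered at $0$, with coordinates $z=(\alpha,\varepsilon)$, where $\varepsilon$ is a scalar. A map $\Theta$ from $B\setminus\{\varepsilon=0\}$ to the parameter space defines a *wall of order* $N\ge1$ if:

- (W1) $\varepsilon^N\Theta(z)$ extends to a smooth, nowhere vanishing map on $B$.
- (W2) $f(\Theta(z))$ extends to a smooth embedding $F:B\to\mathcal H$.

The wall is the hypersurface $\{\varepsilon=0\}$ in the manifold $S=F(B)$.

By (W2), $\Theta$ is an injective immersion between spaces of equal dimension. On the interior of its domain, it is thus a diffeomorphism onto an open set of parameters. We do not exclude that other sheets of the set of perceptrons meet $S$.

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Constants may depend on the wall, the target, and the initial point. Condition (W1) implies

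$$|\Theta|\asymp|\varepsilon|^{-N},\qquad |\partial_\alpha\Theta|+|\varepsilon\,\partial_\varepsilon\Theta|\lesssim|\Theta|. \tag{2.1}$$

## 3 Learning Near a Wall

### 3.1 Main Results

**Theorem 1.** *Under assumption A, the ($n$-$d$-$m$)-perceptron has a wall of order $N$ for every $m\ge1$ and every $d\ge d_0$, in each of the following cases:*

1. *$n=62$, $d_0=128$, and $N=3$.*
2. *For each odd $J\ge1$, certain $n=O(J^8)$ and $d_0=O(J^{12})$, and $N=3\cdot2^{J-1}$.*

*The hidden weights extend smoothly to the wall, and $d_0$ of them coincide on it.*

**Theorem 2.** *Suppose that the ($n$-$d$-$m$)-perceptron has a wall of order $N$. After shrinking $B$, there is an open set $\mathcal T\subset\mathcal H$, containing some ($n$-$d$-$m$)-perceptrons, with the following property. For $T\in\mathcal T$, put $\Lambda(z)=\frac12\|F(z)-T\|^2$. There are an open convex set $V\subset B$, with halves $V_\pm=V\cap\{\pm\varepsilon>0\}$, a point $z^*=(\alpha^*,0)\in V$, and a point $z^\circ\in V_-$ such that:*

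1. *$\partial_\varepsilon\Lambda(z^*)>0$, and $L^*:=\Lambda(z^*)>\Lambda(z^\circ)=\min_B\Lambda$.*
2. *Every continuous path of parameters that starts in $\Theta(V_+)$ and has nonincreasing loss remains there, with loss greater than $L^*$. Every solution of equation 1.2 starting there satisfies, as $t\to\infty$,*
$$f(\theta(t))\to F(z^*),\qquad L(\theta(t))-L^*\asymp t^{-\frac1{2N+1}},\qquad |\theta(t)|\asymp t^{\frac N{2N+1}}. \tag{3.1}$$
3. *Every solution of equation 1.2 starting in $\Theta(V_-)$ converges exponentially fast to $\Theta(z^\circ)$.*

*The set $\mathcal T\cap S$ is nonempty, and for $T$ in this set, $f(\Theta(z^\circ))=T$.*

Thus $F(z^*)$ attracts one side of a neighborhood in $S$, while every trajectory on the other side converges to a function with lower loss. Its basin has positive measure although it is not Lyapunov stable, which is the behavior that Milnor's (1985) notion of attractor allows. The exponent in equation 3.1 is $1/7$ in case 1 of theorem 1. In case 2, it is

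$$\frac1{3\cdot2^J+1}\le\exp(-c\,d_0^{1/12})$$

for an absolute constant $c>0$.

### 3.2 Dynamics on the Two Sides

The coordinate $\varepsilon$ plays the role of the slow variable in a center manifold reduction. Since the limit is not a finite parameter, we use direct estimates instead of the center manifold theorem.

**Proof of Theorem 2.** Consider the conditions:

- (C1) The Hessian of $\Lambda$ is positive definite on $B$.
- (C2) $\Lambda(0)<\min_{\partial B}\Lambda$.
- (C3) The minimizer $z^\circ=(\alpha^\circ,\varepsilon^\circ)$ of $\Lambda$ on $B$ has $\varepsilon^\circ<0$.

The Hessian is $DF^*DF+\langle F-T,D^2F\rangle$. Hence, after shrinking $B$, conditions (C1) and (C2) hold for all $T$ near $F(0)$. All three hold for $T=F(z)$ when $z$ is small and has $\varepsilon<0$. They are stable under $C^2$-small changes of $\Lambda$, so the set $\mathcal T$ of targets satisfying them is open and meets $S$. For $T\in\mathcal T\cap S$, the minimum of $\Lambda$ is zero, which gives the last assertion.

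The rest of the proof uses only equation 2.1, conditions (C1) to (C3), the identity $\Lambda=L\circ\Theta$, and the smoothness and nonnegativity of $L$.

Let $V=\{z\in B:\Lambda(z)<\min_{\partial B}\Lambda\}$, and let $z^*$ minimize $\Lambda$ on $B\cap\{\varepsilon=0\}$. By (C2), $z^*\in V$, so $\nabla_\alpha\Lambda(z^*)=0$. Put $\kappa=\partial_\varepsilon\Lambda(z^*)$. Convexity gives $0>\Lambda(z^\circ)-L^*\ge\kappa\varepsilon^\circ$, so $\kappa>0$. This proves assertion 1.

Put $E=\Lambda-L^*$. Strong convexity, applied at $z^*$ and at $z$, gives

$$\kappa\varepsilon+C^{-1}|z-z^*|^2\le E(z)\le\nabla\Lambda(z)\cdot(z-z^*)-C^{-1}|z-z^*|^2. \tag{3.2}$$

The chain rule and equation 2.1 give, at $\theta=\Theta(z)$,

$$|\theta|\,|\nabla L|\gtrsim|\nabla_\alpha\Lambda|+|\varepsilon\,\partial_\varepsilon\Lambda|. \tag{3.3}$$

*Invariance.* Take a continuous path with nonincreasing loss that starts in $\Theta(V_\pm)$, and suppose it has a finite first exit time. Until then, $|\theta|$ is bounded, so $|\varepsilon|$ is bounded below. Also, $\Lambda$ is at most its initial value. Thus $z$ stays in a compact subset of $V_\pm$, which contradicts the exit. Moreover, $E>0$ on $V_+$ by equation 3.2.

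*The side $\varepsilon>0$.* Equations 3.2 and 3.3 give $|\theta||\nabla L|\gtrsim E$, so

$$-\dot E=|\nabla L|^2\gtrsim E^2/|\theta|^2. \tag{3.4}$$

By equation 1.3, $|\theta|^2\lesssim1+t$. Hence $E\to0$, and $z\to z^*$ by equation 3.2.

Put $q=|\theta|^{-1/N}\asymp\varepsilon$. The upper bound in equation 3.2 implies $E\le C_1(q+|\nabla_\alpha\Lambda|^2)$. Whenever $E\ge2C_1q$, we therefore have $|\theta||\nabla L|\gtrsim\sqrt E$. At all sufficiently late such times,

$$\frac d{dt}\log\frac Eq\le-\frac{|\nabla L|}{|\theta|}\left(\frac{|\theta||\nabla L|}{E}-\frac1N\right)<0.$$

So $E/q$ is bounded above. Together with the lower bound in equation 3.2, this gives

$$E\asymp|\theta|^{-1/N}. \tag{3.5}$$

Equation 3.4 now yields $-\dot E\gtrsim E^{2N+2}$, whence $E\lesssim t^{-1/(2N+1)}$. By equation 1.3,

$$|\theta(2t)-\theta(t)|\le\sqrt{tE(t)}\lesssim t^{N/(2N+1)}.$$

Summing over dyadic intervals gives $|\theta(t)|\lesssim t^{N/(2N+1)}$. Equation 3.5 turns each of these upper bounds into a lower bound for the other quantity. This proves assertion 2.

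*The side $\varepsilon<0$.* We claim that $|\theta||\nabla L|\gtrsim\sqrt E$ wherever $E>0$.

If $\varepsilon^\circ\le\varepsilon<0$, let $z'$ be the point of the segment $[z^*,z^\circ]$ with the same last coordinate as $z$. Then $\Lambda(z')\le L^*$, and strong convexity in $\alpha$ gives $E\le\Lambda(z)-\Lambda(z')\lesssim|\nabla_\alpha\Lambda|^2$. If $\varepsilon<\varepsilon^\circ$, then $|\varepsilon|$ is bounded below and $E\le\Lambda(z)-\Lambda(z^\circ)\lesssim|\nabla\Lambda|^2$. In both cases, equation 3.3 proves the claim.

As long as $E>0$, it follows that

$$\left|\frac d{dt}\log|\theta|\right|\le\frac{|\nabla L|}{|\theta|}\lesssim\frac{|\nabla L|^2}{\sqrt E}=-2\frac d{dt}\sqrt E,$$

so $|\theta|$ stays bounded. If $E$ reaches zero, it then becomes negative, because $z^\circ$ is the only critical point. Once $E$ is negative, the trajectory lies in a compact sublevel set disjoint from the wall.

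In every case, $|\varepsilon|$ is bounded below along the trajectory. Hence $|\nabla L|^2\gtrsim|\nabla\Lambda|^2\gtrsim\Lambda-\Lambda(z^\circ)$. This gives exponential convergence of the loss and, by strong convexity, of $z$ and $\theta$. □

### 3.3 Rigid Configurations

We now reduce theorem 1 to a problem about finite sets of points. The scaling below is of the kind used for border rank (Bini, Lotti, & Romani, 1980). The difficulty is to make the resulting map an immersion at the limit.

Put $D=n+1$. Fix positive integers $a_1,\dots,a_D$, let $a$ be their maximum, and put $N=3a$. Assign to the monomial $u^\beta$ on $\mathbb R^D$ the *degree* $\deg\beta=\sum_j a_j\beta_j$. Let $\mathcal P_k$ be the span of the monomials of degree $k$, and define $\mathcal P_{<k}$ and $\mathcal P_{\le k}$ accordingly.

For $k\ge1$, let $\mathcal U_k$ consist of the vector fields $\zeta$ with $\zeta_j\in\mathcal P_{a_j-k}$. The operator $\zeta P:=\zeta\cdot\nabla P$ lowers degrees by $k$. The space $\mathcal U=\bigoplus_{k\ge1}\mathcal U_k$ is finite-dimensional.

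A *configuration* is a list $\sigma=(c_i,u_i)_{i=1}^{d_0}$ in $\mathbb R\times\mathbb R^D$. Its moments are $M_\sigma(P)=\sum_ic_iP(u_i)$.

**Definition 2.** A configuration $\sigma^*$ with all $c_i\ne0$ is *rigid* if the following hold for $M=M_{\sigma^*}$.

- (R1) $M=0$ on $\mathcal P_{<N}$, and no nonzero element of $\mathcal P_{<N}$ vanishes together with its gradient at all the $u_i$.
- (R2) Every first-order variation that preserves the moments of degree at most $N$ is *trivial*, that is, of the form
$$\delta c_i=-N\gamma c_i,\qquad\delta u_{ij}=\gamma a_ju_{ij}+\zeta_j(u_i),\qquad\gamma\in\mathbb R,\ \zeta\in\mathcal U.$$
- (R3) If $\zeta\in\mathcal U_k$ and $M(\zeta P)=0$ for all $P\in\mathcal P_{N+k}$, then $\zeta=0$.
- (R4) No $\zeta\in\mathcal U_1$ satisfies $M(P)=M(\zeta P)$ for all $P\in\mathcal P_{N+1}$.
- (R5) No nonzero element of $\mathcal P_{<2a}$ vanishes at all the $u_i$. If $\sum_i\kappa_iP(u_i)=0$ for all $P\in\mathcal P_{\le2a}$, then $\kappa_i=c_ip(u_i)$ for some $p\in\mathcal P_{<a}$.

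Condition (R4) makes $\varepsilon$ enter the function at first order, in contrast to a two-unit channel. Condition (R5) is needed only for $m\ge2$.

**Proposition 1.** *If there is a rigid configuration of $d_0$ points in $\mathbb R^{n+1}$, with $n\ge2$, then the ($n$-$d$-$m$)-perceptron has a wall of order $N$ for all $d\ge d_0$ and $m\ge1$. The hidden weights extend smoothly to the wall, and $d_0$ of them coincide on it.*

Write $\psi(w)$ for the function $x\mapsto\varphi(w\cdot x)$. By assumption A, $\psi$ is a smooth map into $L^2(\rho)$. We use the following lemma, proved in the appendix.

**Lemma 1.** *If the nonbias parts of $w^{(1)},\dots,w^{(k)}$ are nonzero and pairwise nonparallel, then the functions $\partial^\beta\psi(w^{(l)})$, for all $l$ and all multi-indices $\beta$, are linearly independent.*

**Proof of Proposition 1 for $m=1$ and $d=d_0$.** By (R1), trivial variations do preserve the moments of degree at most $N$. They form a space of dimension $1+\dim\mathcal U$. Indeed, if such a variation vanishes, then $\gamma=0$ and $\zeta(u_i)=0$ for all $i$. Suppose $\zeta\neq0$, and let $k$ be the least index whose component $\zeta^{(k)}\in\mathcal U_k$ is nonzero. Then (R1) gives $M(\zeta^{(k)}P)=M(\zeta P)=0$ on $\mathcal P_{N+k}$, contrary to (R3).

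Choose an affine space $\Sigma$ of configurations through $\sigma^*$, complementary to the trivial variations. By (R1), the moments $\mu_\beta=M_\sigma(u^\beta)$ with $\deg\beta<N$ have independent differentials on $\Sigma$ at $\sigma^*$. Complete them to local coordinates $(\mu,\nu)$ centered at $\sigma^*$. By (R2), a nonzero variation of $\nu$ changes the moments of degree $N$ at first order.

For small $z=(\lambda,\nu,\zeta,\varepsilon)$, let $\sigma=(c_i,u_i)\in\Sigma$ have the coordinates $\mu_\beta=\varepsilon^{N-\deg\beta}\lambda_\beta$ and $\nu$. With $\Delta_\varepsilon u=(\varepsilon^{a_j}u_j)_j$, define $\Theta(z)$ by

$$v_i=\varepsilon^{-N}c_i,\qquad w_i=w^*+\Delta_\varepsilon u_i+\zeta(\Delta_\varepsilon u_i), \tag{3.6}$$

where $w^*$ is any vector with nonzero nonbias part. The number of coordinates is $\dim\Sigma+\dim\mathcal U+1=d_0(D+1)$, as required. Condition (W1) and the assertion about hidden weights are immediate.

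Put $\Psi_\zeta(u)=\psi(w^*+u+\zeta(u))$, and let $\Psi_{\zeta,\beta}$ be its Taylor coefficients at $0$. Expand $\sum_ic_i\Psi_\zeta(\Delta_\varepsilon u_i)$ in $\varepsilon$ with $\sigma$ fixed, and then substitute the coordinates of $\sigma$. This gives

$$f(\Theta(z))=\sum_{\deg\beta<N}\lambda_\beta\Psi_{\zeta,\beta}+\sum_{\deg\beta=N}M_\sigma(u^\beta)\Psi_{\zeta,\beta}+\varepsilon\!\!\sum_{\deg\beta=N+1}\!\!M_\sigma(u^\beta)\Psi_{\zeta,\beta}+\varepsilon^2\mathcal R(z), \tag{3.7}$$

where $\mathcal R$ is smooth by the integral form of the remainder. The right side is the smooth extension $F$.

It remains to show that $DF(0)$ is injective. To a linear functional $\ell$ on polynomials that vanishes on all but finitely many monomials, associate the function $\sum_\beta\ell(u^\beta)\Psi_{0,\beta}$. This correspondence is injective by lemma 1. Let $M_k$ equal $M$ on $\mathcal P_k$ and zero in other degrees. By equation 3.7, the variations at $z=0$ correspond to the following functionals.

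| Variation | Functional | Supported in degree |
|---|---|---|
| $\delta\lambda$ | $u^\beta\mapsto\delta\lambda_\beta$ | less than $N$ |
| $\delta\nu$ | variation of $M_\sigma$ on $\mathcal P_N$ | $N$ |
| $\delta\varepsilon$ | $\delta\varepsilon\,M_{N+1}$ | $N+1$ |
| $\delta\zeta\in\mathcal U_k$ | $P\mapsto M_N(\delta\zeta\,P)$ | $N+k$ |

Suppose that a sum of these functionals vanishes. Comparing degrees gives $\delta\lambda=0$, then $\delta\nu=0$ by (R2), $\delta\varepsilon=0$ by (R4), and $\delta\zeta=0$ by (R3). Thus $F$ is an embedding on a small ball. □

### 3.4 More Outputs and More Hidden Units

**Proof of Proposition 1 in general.** We first find $d_0$ vectors $b(z)\in\mathbb R^{d_0}$ such that each $\varepsilon^Nb(z)$ is smooth and the functions $\sum_ib_i(z)\psi(w_i)$ extend smoothly to $\varepsilon=0$, with linearly independent values at $z=0$.

By (R5), we can choose a set $\mathcal B$ consisting of all monomials of degree less than $2a$ and some of degree $2a$, whose value vectors at the points of $\sigma^*$ form a basis for the value vectors of $\mathcal P_{\le2a}$. By (R1) and (R5), $|\mathcal B|=d_0-\dim\mathcal P_{<a}$. We use two families of vectors.

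- For $P\in\mathcal B$, choose a vector $\tilde b$, depending smoothly on $\sigma$, with $\sum_i\tilde b_iP'(u_i)=\delta_{PP'}$ for $P'\in\mathcal B$. Put $b=\varepsilon^{-\deg P}\tilde b$. All moments of $\tilde b$ of lower degree vanish, so the function extends smoothly. Its value at $z=0$ corresponds to a functional supported in degree $\deg P\le2a$ and equal to $\delta_{PP'}$ on $\mathcal B$.
- For a monomial $p$ of degree less than $a$, put $b_i=\varepsilon^{\deg p-N}c_ip(u_i)$. Equation 3.7, with $p\Psi_\zeta$ in place of $\Psi_\zeta$, gives a smooth extension. Its value at $z=0$ corresponds to $P\mapsto M_N(pP)$, which is supported in degree $N-\deg p>2a$.

The functionals of the first family are independent by construction. Those of the second are independent by (R3), applied to the fields $p\,\partial_j$ with $a_j=a$ and $p$ homogeneous. The two families lie in different degrees, so all $d_0$ functionals are independent.

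For each additional output, take as its weights a linear combination of these $d_0$ vectors. Adjoin the coefficients to $z$ as coordinates centered at zero.

Finally, add $d-d_0$ units with nonzero output weights, whose hidden weights together with $w^*$ satisfy the hypothesis of lemma 1. Adjoin the displacements of their parameters to $z$. Condition (W1) is preserved, and $DF(0)$ remains injective by the preceding independence and lemma 1. □

## 4 Construction of Rigid Configurations

Both examples are built from regular simplices in nearly orthogonal position. The next lemma is proved in the appendix.

**Lemma 2.** *Let $G\ge2$, let $s>2G$ be a power of two, and put $R=s^2$ and $r=R-1$. There are $G$ simplices in $\mathbb R^r$, with vertices $y_{g,i}$, $1\le i\le R$, such that*

$$\sum_iy_{g,i}=0,\qquad\sum_iy_{g,i}y_{g,i}^T=I\qquad\text{for each }g,$$

*and with the following property. If vectors $\ell_{g,i}\in\mathbb R^r$ satisfy*

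$$\sum_{g,i}(\ell_{g,i}\cdot X)(y_{g,i}\cdot X)^2=0\qquad\text{for all }X\in\mathbb R^r, \tag{4.1}$$

*then $\ell_{g,i}=h_g$ does not depend on $i$, and $\sum_gh_g=0$.*

Multiplying by a fixed nonzero linear form shows that the coefficients of a scalar relation $\sum\kappa_{g,i}y_{g,i}y_{g,i}^T=0$ obey the same conclusion.

### 4.1 Example 1: Two Simplices

Take $G=2$, $s=8$, and $D=r=63$, and let all $a_j=1$, so that $N=3$. Let the $u_i$ be the 128 vertices in lemma 2, with $c_i=1$ on the first simplex and $c_i=-1$ on the second. This is a self-associated set in classical terminology (see Eisenbud & Popescu, 2000). The space $\mathcal U=\mathcal U_1$ consists of the constant fields.

*(R1) and (R5).* The moments of degree at most two cancel. A polynomial of degree at most two that vanishes with its gradient at the vertices of a simplex is zero. So is an affine function that vanishes at those vertices. The rest of (R5) is the remark following lemma 2.

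*(R2).* Write $\delta c_i=-3\gamma_ic_i$. Preservation of the cubic moments is equation 4.1 with $\ell_i=c_i(\delta u_i-\gamma_iu_i)$. Hence $\delta u_i=\gamma_iu_i+h$ for a single vector $h$. Subtract the trivial variation $h$. Preservation of the quadratic moments then gives $\sum c_i\gamma_iu_iu_i^T=0$, so $\gamma_i$ is constant.

*(R3).* For the constant field $h$ and $P=(u\cdot X)^4$,

$$M(h\cdot\nabla P)=4(h\cdot X)\sum_ic_i(u_i\cdot X)^3.$$

The cubic factor is nonzero by lemma 2. So the product vanishes identically only if $h=0$.

*(R4).* Suppose that $M(P)=M(h\cdot\nabla P)$ for all quartic forms $P$. Take $e\ne0$ orthogonal to $h$, and $P=(e\cdot u)(X\cdot u)^3$. We obtain equation 4.1 with $\ell_i=c_i(e\cdot u_i)(u_i-3h)$, so this vector is constant on the first simplex. Its inner product with $e$ is $(e\cdot u_i)^2$, which is therefore constant there, and nonzero since the vertices span $\mathbb R^r$. Then $u_i-3h$ takes at most two values on the simplex, a contradiction.

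Proposition 1 now proves case 1 of theorem 1.

### 4.2 Example 2: Walls of Exponential Order

**Degrees.** Let $J$ be odd and $a=2^{J-1}$. Use variables $u=(\xi,\eta)\in\mathbb R^J\times\mathbb R^r$. Every component of $\eta$ has degree $a$, and $\xi_j$ has degree

$$a_j=\frac{2^J-(-1)^j2^{J-j}}3.$$

These are distinct integers with $a_1=a$, $a_{j-1}+2a_j=2a$, and $a/2\le a_j\le a$. The monomials

$$\chi_1=\xi_1^2,\qquad\chi_j=\xi_{j-1}\xi_j^2\quad(2\le j\le J) \tag{4.2}$$

have degree $2a$, while $\xi_J^3$ has degree $2a+1$. Chains of monomials are a standard source of large Łojasiewicz exponents (Kollár, 1999). Here the chain must be imposed by the geometry of the perceptron, since the target is free to vary.

Let $\mathcal Q_k\subset\mathcal P_k$ denote the polynomials in $\xi$ alone. A monomial of degree less than $a$ is either $1$ or a single $\xi_j$. Each such monomial $p$ divides some $\chi_j$, and we fix a monomial $p^\sharp$ for which $pp^\sharp$ is one of the $\chi_j$. Distinct monomials of degree less than $a$ have distinct degrees.

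**The configuration.** Put $Q=1+\dim\mathcal Q_{\le3a}$. Choose generic nodes $\xi^{(1)},\dots,\xi^{(Q)}$, so that an element of $\mathcal Q_{\le3a}$ is determined by its values at any $Q-1$ of them. There are then numbers $c_g$, all nonzero, with

$$\sum_{g=1}^Qc_g\,p(\xi^{(g)})=0\qquad(p\in\mathcal Q_{\le3a}). \tag{4.3}$$

Let $K_1$ and $K_2$ be the subspaces of $\mathbb R^Q$ formed by the vectors $(c_gp(\xi^{(g)}))_g$ with $p\in\mathcal Q_{<2a}$ and $p\in\mathcal Q_{<a}$, respectively. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $K_1^\perp$ and $K_2^\perp$.

Apply lemma 2 with $G=Q+1$ and the least admissible $s$, numbering the simplices $0,1,\dots,Q$. Simplex $0$ is auxiliary. Since $Q<R$, the vectors $y_{0,1},\dots,y_{0,Q}$ are independent. For $1\le g\le Q$ and small $\tau>0$, put

$$b_g=\sum_{l=1}^Q(\Pi_1)_{gl}\,y_{0,l},\qquad A_g=\sum_{l=1}^Q(\Pi_2)_{gl}\,y_{0,l}y_{0,l}^T,$$

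$$\eta_{g,i}=(I+\tau A_g-R\tau^2b_gb_g^T)^{1/2}\,y_{g,i}+\tau b_g.$$

For each $g$, these points are the vertices of a simplex, and

$$\sum_i\eta_{g,i}=R\tau b_g,\qquad\sum_i\eta_{g,i}\eta_{g,i}^T=I+\tau A_g. \tag{4.4}$$

The configuration consists of the $d_0=QR$ points $(\xi^{(g)},\eta_{g,i})$, with weights $c_g$.

**Lemma 3.** *For sufficiently small $\tau>0$:*

1. *For $p\in\mathcal Q_{\le3a}$, we have $M(p)=0$. Moreover, $M(p\eta)=0$ if and only if $p\in\mathcal Q_{<2a}$.*
2. *If $\sum(\ell_{g,i}\cdot X)(\eta_{g,i}\cdot X)^2\equiv0$, then $\ell_{g,i}=c_gh(\xi^{(g)})$ for some $h\in(\mathcal Q_{<a})^r$.*
3. *$\sum\kappa_{g,i}\eta_{g,i}\eta_{g,i}^T=0$ if and only if $\kappa_{g,i}=c_gp(\xi^{(g)})$ for some $p\in\mathcal Q_{<a}$.*

**Proof.** Part 1 follows from equations 4.3 and 4.4, because $\sum\kappa_gb_g=0$ exactly when $\kappa\in K_1$.

For part 2, equation 4.3 gives an orthogonal decomposition $\mathbb R^Q=K_2\oplus\mathbb R(1,\dots,1)\oplus K'$. Accordingly, write

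$$\ell_{g,i}=\ell'_{g,i}+k_g+\bar h+\tau^{-1}h'_g,$$

where $\sum_i\ell'_{g,i}=0$ for each $g$, $k\in K_2\otimes\mathbb R^r$, $\bar h\in\mathbb R^r$, and $h'\in K'\otimes\mathbb R^r$. By equation 4.4, the term $k$ contributes nothing, and the cubic form equals

$$\sum_{g,i}(\ell'_{g,i}\cdot X)(\eta_{g,i}\cdot X)^2+Q(\bar h\cdot X)|X|^2+\sum_{l=1}^Q\big((h'_l+\tau\bar h)\cdot X\big)(y_{0,l}\cdot X)^2.$$

This is a linear function of $(\ell',\bar h,h')$ that depends continuously on $\tau$.

Suppose it vanishes at $\tau=0$. Substitute $|X|^2=\sum_{l=1}^R(y_{0,l}\cdot X)^2$ and apply lemma 2. The $\ell'_{g,i}$ are constant in $i$, hence zero, and so the coefficients on simplex $0$ vanish too. Those with $l>Q$ give $\bar h=0$, and the others give $h'=0$. The linear function is thus injective at $\tau=0$, and therefore for small $\tau$. This leaves $\ell_{g,i}=k_g$, which is part 2.

Part 3 follows from part 2, by multiplication with a linear form, and from equations 4.3 and 4.4. □

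We now verify that the configuration is rigid.

*(R1) and (R5).* A monomial of degree less than $3a$ has the form $p$, $p\eta_l$, or $p\eta_l\eta_{l'}$, where $p=p(\xi)$ has degree less than $3a$, $2a$, or $a$, respectively. Its moment vanishes by lemma 3.

Let $P\in\mathcal P_{<3a}$ vanish with its gradient at all the points. Each $P(\xi^{(g)},\cdot)$ is at most quadratic and vanishes to second order at the vertices of a simplex, so it is zero. By the choice of nodes, $P=0$. An element of $\mathcal P_{<2a}$ is affine in $\eta$, so the same argument needs only its values. The rest of (R5) follows from part 3 of lemma 3.

*(R2).* Consider a variation that preserves the moments of degree at most $3a$, and write $\delta c_{g,i}=-3\gamma_{g,i}c_g$. The cubic moments in $\eta$ and part 2 of lemma 3 give

$$\delta\eta_{g,i}=\gamma_{g,i}\eta_{g,i}+h(\xi^{(g)}),\qquad h\in(\mathcal Q_{<a})^r.$$

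After subtracting a trivial variation, we may assume $h=0$. For $p\in\mathcal Q_{\le a}$, preservation of $M(p\eta\eta^T)$ then reads

$$\sum_{g,i}c_g\big(\delta\xi_{g,i}\cdot\nabla p(\xi^{(g)})-\gamma_{g,i}\,p(\xi^{(g)})\big)\,\eta_{g,i}\eta_{g,i}^T=0.$$

Apply part 3 of lemma 3 with $p=1$ and with $p=\xi_j$. We find that $\gamma_{g,i}=\gamma(\xi^{(g)})$ and $\delta\xi_{g,i}=Y(\xi^{(g)})$ for polynomials

$$\gamma\in\mathcal Q_{<a},\qquad Y_j\in\gamma\xi_j+\mathcal Q_{<a}.$$

Put $\mathcal D=Y\cdot\nabla-2\gamma$. For $p\in\mathcal Q_{\le2a}$, the variation of $M(p\eta)$ is $M((\mathcal Dp)\eta)$, and $\mathcal Dp\in\mathcal Q_{<3a}$. Part 1 of lemma 3 therefore gives

$$\mathcal D\,\mathcal Q_{\le2a}\subset\mathcal Q_{<2a}. \tag{4.5}$$

Let $\mathcal D_k=Y^{(k)}\cdot\nabla-2\gamma^{(k)}$ be the part of $\mathcal D$ that raises degrees by $k$. For $k<0$, we have $\gamma^{(k)}=0$ and $(Y^{(k)},0)\in\mathcal U_{-k}$, which gives a trivial variation.

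For $k\ge0$, equation 4.5 shows that $\mathcal D_k$ kills every monomial in $\xi$ with degree in $[2a-k,2a]$. Applying this to $\chi_1,\dots,\chi_J$ in turn yields

$$Y_j^{(k)}=(a_j/a)\,\gamma^{(k)}\xi_j.$$

For $k=0$, this is the trivial scaling variation with parameter $\gamma^{(0)}/a$. If $k>0$ and $\gamma^{(k)}\ne0$, then $k\ge a_j$ for some $j$, so $\mathcal D_k$ must kill $p=\chi_j/\xi_j$. But $\mathcal D_kp=-(a_j/a)\gamma^{(k)}p\ne0$. Hence $\mathcal D_k=0$ for $k>0$, and (R2) holds.

*(R3).* Write $\zeta\in\mathcal U_k$ as $(Y,h)$, according to the splitting $(\xi,\eta)$. Its components have degree less than $a$, so each is a multiple of $1$ or of a single $\xi_j$. For $p\in\mathcal Q_{2a+k}$, the components of $ph$ lie in $\mathcal Q_{3a}$. Thus $M(ph)=0$, and

$$M(\zeta(p\eta))=M((Yp)\eta). \tag{4.6}$$

Assume the hypothesis of (R3). Since $Yp\in\mathcal Q_{2a}$, part 1 of lemma 3 gives $Yp=0$ for all $p\in\mathcal Q_{2a+k}$.

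Suppose that $Y_j$ is a nonzero multiple of a monomial $p_0$. Then $p=\xi_jp_0^\sharp$ has degree $2a+k$, so

$$p=e^{tY}p=(e^{tY}\xi_j)(e^{tY}p_0^\sharp).$$

Both factors are polynomials in $t$ and $\xi$, because the derivation $Y$ lowers degrees. Their product is nonzero and independent of $t$, so each factor is independent of $t$. This gives $Y_j=0$, a contradiction. Thus $Y=0$.

If $h\neq0$, write $h=p_0h_0$ with a monomial $p_0$ and a nonzero vector $h_0$. The entries of $p_0^\sharp\eta\eta^T$ have degree $3a+k$, so

$$0=M\big(\zeta(p_0^\sharp\eta\eta^T)\big)=h_0e^T+eh_0^T,\qquad e=M(p_0p_0^\sharp\eta).$$

This is impossible, since $e\ne0$ by lemma 3. Hence $\zeta=0$.

*(R4).* Take $p=\xi_J^3$, whose degree is $2a+1\le3a$. For any $\zeta=(Y,h)\in\mathcal U_1$, equation 4.6 and part 1 of lemma 3 give

$$M(p\eta)-M(\zeta(p\eta))=M((p-Yp)\eta)\ne0.$$

**Size.** All $a_j$ are at least $a/2$, and $a_j\ge5a/8$ for $j\ge3$. A monomial in $\mathcal Q_{\le3a}$ therefore has at most six factors, at most four of which have $j\ge3$. Hence $Q=O(J^4)$. Since $s\le4(Q+1)$,

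$$n=J+s^2-2=O(J^8),\qquad d_0=Qs^2=O(J^{12}).$$

Proposition 1 now proves case 2 and completes the proof of theorem 1. □

## 5 Aspects of Natural Gradient and Finite Data

The natural gradient (Amari, 1998) has been studied as a remedy for plateaus (Amari et al., 2018). Let $\mathcal G(\theta)=Df(\theta)^*Df(\theta)$ be the Fisher matrix, and consider

$$\dot\theta=-(\mathcal G(\theta)+\delta I)^{-1}\nabla L(\theta),\qquad\delta\ge0. \tag{5.1}$$

A wall separates the exact natural gradient from all its damped versions.

**Proposition 2.** *In the setting of theorem 2, let $\theta(0)\in\Theta(V_+)$.*

1. *If $\delta=0$, the solution reaches the wall in finite time, at which the weights diverge. As a flow on $S$, it continues smoothly and converges exponentially fast to $F(z^\circ)$.*
2. *If $\delta>0$, the solution remains in $\Theta(V_+)$, with loss greater than $L^*$, for all time.*

**Proof.** For $\delta=0$, equation 5.1 becomes $\dot z=-(DF^*DF)^{-1}\nabla\Lambda$. By (W2), this vector field is smooth on all of $B$. Along it, $-\dot\Lambda\gtrsim|\nabla\Lambda|^2\gtrsim\Lambda-\Lambda(z^\circ)$. So $z$ stays in $V$ and converges exponentially to $z^\circ\in V_-$, which proves part 1.

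For $\delta>0$, we have $-\dot L\ge\delta|\dot\theta|^2$. The solution is therefore global and has nonincreasing loss, and assertion 2 of theorem 2 applies. □

The phenomenon also survives sampling and label noise.

**Proposition 3.** *Take a wall constructed for theorem 1, and let $T\in\mathcal T$. Draw independent copies of a pair $(x,y)$ with $x\sim\rho$, $\mathbb E[y\mid x]=T(x)$, and $\mathbb E|y|^2<\infty$. Almost surely, for all sufficiently large sample sizes, assertions 1 to 3 of theorem 2 hold for the empirical squared loss, with $V$, $z^*$, and $z^\circ$ depending on the sample. They continue to hold after sufficiently small changes of the inputs and labels.*

**Proof.** Equation 3.7 and the expansions in section 3.4 hold pointwise in $x$. They show that $F(z)(x)$ is smooth in $(z,x)$, and that its $z$-derivatives of order at most two are bounded by a polynomial in $|x|$, uniformly on $B$. By the uniform law of large numbers, the empirical mean of $\frac12|F(z)(x)-y|^2$ converges almost surely in $C^2(B)$ to $\Lambda$ plus a constant.

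Conditions (C1) to (C3) therefore hold for all large samples. For a fixed sample size, they are open conditions on the data. The proof of theorem 2 then applies. □

## 6 Conclusion

We have shown that, for the architectures of theorem 1, degeneration of hidden units creates walls inside smooth manifolds of input-output functions. Gradient flow can converge to a noncritical function on such a wall, even when the target is a nearby perceptron of the same architecture. This behavior persists under perturbation of the target, in the presence of biases, and for any number of outputs. Its exponent of convergence can be exponentially small in a power of the width, so no inverse-polynomial lower bound on that exponent holds for generic targets.

The results have limits. The initial points and the teachers in our construction have nearly overlapping units and large output weights, and we have not estimated the probability of reaching a wall from a standard initialization. The input dimensions are special, and neither the number 128 nor the power $1/12$ has been optimized. Finally, the trapping argument concerns continuous descent paths. Whether finite steps or the noise of online learning can carry the parameters around a wall remains open.

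## Appendix: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use the familiar method of comparing complex poles. A linear relation has the form

$$\sum_{l,j}P_{l,j}(x)\,\varphi^{(j)}(w^{(l)}\cdot x)=0,$$

where $P_{l,j}$ is a homogeneous polynomial of ordinary degree $j$ in $n+1$ variables, evaluated with first coordinate $1$. It suffices to show that all the $P_{l,j}$ vanish. The relation holds on a set of positive Lebesgue measure. By analyticity it holds on $\mathbb R^n$, and hence as a meromorphic identity on $\mathbb C^n$.

Fix $l$, and suppose that $j$ is the largest index with $P_{l,j}\ne0$. Let $\omega$ be a pole of $\varphi$. At a generic point of the hyperplane $w^{(l)}\cdot x=\omega$, the terms with other values of $l$ are holomorphic, and $\varphi^{(j)}$ has a pole of higher order than the lower derivatives. So $P_{l,j}$ vanishes on this hyperplane. There are infinitely many such parallel hyperplanes, which forces $P_{l,j}=0$, a contradiction. □

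**Proof of Lemma 2.** We start from the mutually unbiased bases of Wocjan and Beth (2005). Identify $\mathbb R^R$ with the real functions on the plane $\mathbb F_s^2$. For each of the $s+1$ directions, place on every line of that direction the $s$ rows of a Sylvester-Hadamard matrix, divided by $\sqrt s$. Each direction gives an orthonormal basis. Lines of different directions meet in one point, so vectors from different bases have inner product $\pm1/s$.

Take $G$ of these bases, written $\hat y_{g,i}$, and a vector $e$ from one more. Change signs so that $\hat y_{g,i}\cdot e=1/s$, and put

$$y_{g,i}=\hat y_{g,i}-e/s\in e^\perp\cong\mathbb R^r.$$

For each $g$, these vectors are the vertices of a regular simplex with the stated first and second moments.

Suppose that equation 4.1 holds. It is unaffected by adding vectors $h_g$ to the $\ell_{g,i}$, provided that $\sum_gh_g=0$. We may thus assume that $\sum_i\ell_{g,i}$ is independent of $g$, and we must show that $\ell=0$.

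Use single indices $i,j$ for all $GR$ vertices, and put

$$\Gamma_{ij}=\hat y_i\cdot\hat y_j,\qquad H_{ij}=\ell_i\cdot y_j,\qquad|\ell|^2=\sum_i|\ell_i|^2.$$

Then $y_i\cdot y_j=\Gamma_{ij}-1/R$. Equation 4.1 says that the symmetrization of $\sum\ell_i\otimes y_i\otimes y_i$ is zero. Pairing the symmetrization with the tensor itself gives

$$0=\sum_{i,j}(\ell_i\cdot\ell_j)\Big(\Gamma_{ij}-\frac1R\Big)^2+2\sum_{i,j}H_{ij}H_{ji}\Big(\Gamma_{ij}-\frac1R\Big). \tag{A.1}$$

Between different simplices, $\Gamma_{ij}^2=1/R$. Our normalization therefore gives $\sum(\ell_i\cdot\ell_j)\Gamma_{ij}^2\ge|\ell|^2$. The matrix $\Gamma$ has operator norm $G$, and $\sum_{i,j}\ell_i\cdot\ell_j\ge0$. Hence the first sum in equation A.1 is at least $(1-2G/R)|\ell|^2$.

For fixed $i$, the sum of $H_{ij}^2$ over the vertices $j$ of one simplex is $|\ell_i|^2$. Using $2|H_{ij}H_{ji}|\le H_{ij}^2+H_{ji}^2$ and $H_{ii}^2\ge0$, we obtain

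$$\sum_{i,j}H_{ij}H_{ji}\Gamma_{ij}\ge-\frac{G-1}s|\ell|^2,\qquad\sum_{i,j}H_{ij}H_{ji}\le G|\ell|^2.$$

Equation A.1 thus implies

$$0\ge\left(1-\frac{2(G-1)}s-\frac{4G}{s^2}\right)|\ell|^2=\frac{(s-2G)(s+2)}{s^2}\,|\ell|^2.$$

Since $s>2G$, we conclude that $\ell=0$. □
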